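# Limits of match-adaptive randomization inference after Mahalanobis matching on many independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Match-adaptive randomization inference permutes treatment only in ways that would have reproduced the observed match. Pimentel and Yu (2024) developed it for matching on a univariate score and proposed extending it to Mahalanobis distances. We determine how much such an extension can deliver when $K=n^{\kappa+o(1)}$ treated units, $0<\kappa<1$, are matched into a pool of $n$ controls on $d\gg\log n$ covariates. Among controls the covariates are independent and identically distributed, bounded or normal, with kurtosis greater than one. The treated covariate density is within a constant factor of the control density. Below an explicit threshold for $\kappa$, the unlabeled optimal pairs determine the entire treatment vector with probability tending to one, so no test valid conditional on the match can detect an effect of any size. The threshold is $1/5$ for normal covariates and $1/2$ for rare binary covariates. Above it, we find the exact exponent of the number of pairs that can be permuted, and of the smallest detectable constant effect under normal errors. Adding controls makes both worse. We also give a tradeoff between matched distance and power that binds every algorithm pairing all treated units, and that is sharp when treatment is completely randomized.

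*Keywords:* matching, causal inference, permutation test, $Z$-dependence, power, hubness.

## 1 Introduction

A matched observational study is usually analyzed as though a coin had been tossed within each pair. The analogy requires that either member could have been the treated one. But pairs are formed after treatment is observed, and the fact that two units were paired may show which of them was treated. Pimentel and Yu (2024) address this problem, known as $Z$-dependence, by conditioning on the match. For optimal matching on a univariate score they characterize the assignments that reproduce the observed pairs, and with known propensity scores their test controls Type I error exactly. They name Mahalanobis matching as a natural next step.

We show that this step meets an obstacle that no sampling algorithm or test statistic can remove. With many covariates, Mahalanobis matching favors controls lying unusually near the center of the covariate distribution. Treated units undergo no such selection. The control in a pair can therefore usually be recognized from the covariates, even in a completely randomized experiment, and conditioning on the match leaves little to permute.

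We quantify the loss in a model with independent covariates, bounded confounding, $d\gg\log n$, and polynomially more controls than treated units. Our main result (Proposition 3) gives the exact exponent of the number of pairs that remain available for inference. It depends on the covariate distribution only through its kurtosis, and when it is negative no pair remains. Our second result (Proposition 4) shows that approximate optimization does not avoid the loss. For normal covariates and $\kappa\le 2/3$, an algorithm that obtains more than a fraction $\sqrt{2/3}$ of the optimal reduction in distance loses efficiency, and the best possible efficiency falls linearly to zero as that fraction approaches one. Finally, for normal covariates and $K=o(n)$, efficiency already tends to zero once $d$ exceeds $2\log n/\log\log n$ by a constant factor (Proposition 5).

## 2 Background and literature review

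**2.1 Conditioning on the match.** Pashley, Basse and Miratrix (2021) observed that paired inference after inexact matching cannot be justified as a conditional analysis. Pimentel and Huang (2024) named the problem, and Pimentel and Yu (2024) solved it for univariate scores. The latter paper is the closest to ours. It uses unmatched controls to rule out permutations, as we do, and it notes through a four-pair example that conditioning costs power. It does not bound that cost, and we know of no earlier bound for multivariate matching.

Other work studies bias and Type I error with a fixed number of covariates (Abadie and Imbens 2006; Sävje 2022; Guo and Rothenhäusler 2023). Jin (2026) shows, under regularity conditions, that the usual paired test after quadratic optimal matching is asymptotically valid in a superpopulation sense for $d\le3$, and that it can fail for $d=4$. Li (2024) conditions on treatment and permutes outcomes. These guarantees differ from validity given the match and the potential outcomes, which is our subject.

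**2.2 Nearest neighbors in many dimensions.** The tendency of central points to be chosen as nearest neighbors is called hubness (Newman, Rinott and Tversky 1983; Radovanović, Nanopoulos and Ivanović 2010). Schilling (1986) studies mutual neighbor probabilities, and Chen (2026) finds the limiting norm of the selected neighbor for normal data with $d$ proportional to $\log n$. Hubness is the mechanism behind our results. In its first regime, our exponent agrees with the joint tail exponent of a bivariate normal distribution (Ledford and Tawn 1996).

Matching without replacement raises two further difficulties. Treated units compete for central controls, which produces two more regimes. In addition, whether a pair can be permuted depends on the solution of a global optimization problem. We handle both by deleting units and pricing controls at their marginal costs, as in Leonard (1983).

## 3 Formal framework and role of unmatched controls

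**3.1 Setup.** There are $K$ treated units and $n\ge K$ controls, and $N=K+n$. Let $\xi$ be a fixed random variable, either bounded or standard normal, with mean zero, variance one and $m_4=\mathbb E\xi^4>1$. The last condition excludes only the symmetric two-point law. Let $\mu$ be the law of $d$ independent copies of $\xi$.

The treatment vector $\mathbf Z$ is uniform among binary vectors with $K$ ones. Given $\mathbf Z$, the covariate vectors $X_i$ are independent. Controls have law $\mu$, and treated units have density $w$ with respect to $\mu$. The function $w$ may change with $n$, but $1/B\le w\le B$ for a constant $B$. This is independent sampling with propensity odds proportional to $w$, conditional on the number treated:
$$\mathbb P(\mathbf Z=\mathbf z\mid\mathbf X)\propto\prod_i w(X_i)^{z_i}.\tag{1}$$
Complete randomization is the case $w\equiv1$.

The Mahalanobis distance based on the control population's covariance is $c(x,y)=\|x-y\|^2$. Since Mahalanobis distances are affine invariant, invertible affine transformations of this model are also covered. The optimal match $\mathcal M_{opt}$ pairs every treated unit to a distinct control and minimizes total distance. It is recorded as a set of unordered pairs. Ties are broken by a secondary cost, given by independent uniform variables attached in advance to the unordered pairs of units and regarded as part of $\mathbf X$. Let $\mathcal S$ be the set of assignments that would have produced $\mathcal M_{opt}$. The law of $\mathbf Z$ given $(\mathbf X,\mathcal M_{opt})$ is (1) restricted to $\mathcal S$.

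More generally, let $\mathcal M$ be the output of any algorithm, possibly randomized, that uses $(\mathbf X,\mathbf Z)$ to pair every treated unit to a distinct control.

**Definition 1.** A test $\psi$ with values in $[0,1]$ is *match-valid* at level $\alpha\in(0,1)$ if
$$\mathbb E\{\psi(\mathbf Z,\mathbf y,\mathbf X,\mathcal M)\mid\mathbf X,\mathcal M\}\le\alpha\quad\text{for every }\mathbf y\in\mathbb R^N.$$

This is the guarantee under the sharp null in Proposition 3 of Pimentel and Yu (2024). A test that is valid conditional on the match and further information is also match-valid.

We evaluate power under
$$Y_i=m(X_i)+\tau Z_i+V_i,\qquad\tau\ge0,\tag{2}$$
where the $V_i$ are standard normal and independent of each other and of the design. Tests may use knowledge of $m$ and $w$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$. As a benchmark, when $\tau=h\sqrt{2/K}$, a randomized experiment with $qK$ pairs analyzed by the residual difference in means has limiting power $\Phi(h\sqrt q-z_\alpha)$. We refer to $q$ as the *efficiency*.

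**3.2 Pinned and reversible pairs: a small example.** Place treated units at $A=(3,0)$ and $A'=(0,3)$, and controls at $C=(1,0)$, $C'=(0,1)$ and $O=(0,0)$. The optimal pairs are $AC$ and $A'C'$, each at distance 4. Had $C$ been treated, it would have preferred the unmatched control $O$, at distance 1, to $A$. The same holds for $C'$. Thus $\mathcal S=\{\mathbf Z\}$, and the match-adaptive p-value equals one whatever the outcomes. If $A$ is moved inward to $(1.5,0)$, the pair $AC$ can be permuted.

**Definition 2.** A pair in $\mathcal M_{opt}$ is *pinned* if one of its members is strictly closer to an unmatched control than to its partner. It is *reversible* if exchanging treatment in that pair alone gives an element of $\mathcal S$. Let $F$ count the pairs that are not pinned, and let $R$ count the reversible pairs.

A member that is closer to an unmatched control must be a control under every assignment in $\mathcal S$. Hence $R\le F$, and $F=0$ implies $\mathcal S=\{\mathbf Z\}$.

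**3.3 Implications for hypothesis testing.** The next two results connect these counts to power. All proofs are in the Appendix.

**Proposition 1.** *For any matching algorithm, let $\bar{\mathbf z}\in\mathbb R^N$ be a function of $(\mathbf X,\mathcal M)$, and let $D\ge0$ be a constant. Under (2), the power of every match-valid test is at most*
$$\Phi(\tau D-z_\alpha)+\mathbb P(\|\mathbf Z-\bar{\mathbf z}\|>D).$$
*It is also at most $\alpha+\tau\,\mathbb E\|\mathbf Z-\bar{\mathbf z}\|/\sqrt{2\pi}$.*

Let $\psi^*$ be the match-adaptive test after optimal matching with statistic $T(\mathbf z)=\sum_i z_i\{Y_i-m(X_i)\}$. Its p-value is the probability that $T(\mathbf Z')\ge T(\mathbf Z)$, where $\mathbf Z'$ is a fresh draw from (1) restricted to $\mathcal S$. This test is match-valid. We set aside the cost of computing it.

**Proposition 2.** *If $r_n\to\infty$, $\mathbb P(R\ge r_n)\to1$ and $\tau^2r_n\to\infty$, then the power of $\psi^*$ under (2) tends to one.*

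## 4 How much randomization survives the match

In §§4.1–4.2 we assume that, as $n\to\infty$,
$$d/\log n\to\infty,\qquad K=n^{\kappa+o(1)},\qquad 0<\kappa<1.\tag{3}$$

**4.1 Optimal matching: the exact exponent.** Put $\gamma=4/(m_4+3)\in(0,1)$. Normal covariates have $\gamma=2/3$, and standardized binary covariates with prevalence $p\neq1/2$ have $\gamma=4p(1-p)$. Define
$$t=\begin{cases}1,&\kappa\le\gamma,\\ \sqrt{(1-\gamma)(1-\kappa)}+\sqrt{\gamma\kappa},&\kappa>\gamma,\end{cases}$$
and
$$e(\kappa)=\begin{cases}\kappa-\dfrac{1-\gamma}{1+\gamma},&\kappa\le\gamma,\\[2mm] 1+\kappa-\dfrac{2t^2}{1+\gamma},&\gamma<\kappa\le\dfrac{4\gamma}{1+3\gamma},\\[2mm] 2\kappa-1,&\kappa>\dfrac{4\gamma}{1+3\gamma}.\end{cases}$$

**Proposition 3.** *Assume the model of §3.1 and (3), and write $e=e(\kappa)$.*

*(a) If $e<0$, then $\mathbb P(\mathcal S=\{\mathbf Z\})\to1$. Every match-valid test after optimal matching has power at most $\alpha+o(1)$, uniformly in $\tau$.*

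*(b) If $e>0$, then $R$ and $F$ are both $n^{e+o_P(1)}$. Fix $\zeta>0$. If $\tau\le n^{-e/2-\zeta}$, every match-valid test after optimal matching has power at most $\alpha+o(1)$. If $\tau\ge n^{-e/2+\zeta}$, the power of $\psi^*$ tends to one.*

The deficit $\kappa-e(\kappa)$ is continuous, positive and nonincreasing on $(0,1)$. Three consequences follow.

First, the loss relative to the usual detection rate $K^{-1/2}$ is polynomial for every $\kappa$.

Second, when $e>0$ the number of usable pairs is $K^{e(\kappa)/\kappa+o_P(1)}$, and $e(\kappa)/\kappa$ is strictly increasing in $\kappa$. For a given number of treated units, a polynomially larger pool of controls therefore leaves polynomially fewer usable pairs.

Third, $e$ has a unique zero $\kappa_0$, below which nothing is left to permute. It equals $(m_4-1)/(m_4+7)$ when $\gamma\ge\sqrt2-1$, and $1/2$ when $\gamma\le1/5$.

| Covariates | $\gamma$ | Threshold $\kappa_0$ |
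|---|---|---|
| Uniform | $5/6$ | $1/11$ |
| Normal | $2/3$ | $1/5$ |
| Binary, prevalence $0.20$ | $0.64$ | $9/41$ |
| Binary, prevalence at most $0.05$ | at most $0.19$ | $1/2$ |

**4.2 Arbitrary algorithms: distance against power.** One might hope to restore power by settling for a nearly optimal match. Two independent controls are at expected distance $2d$, so we measure the gain from a match by
$$G(\mathcal M)=2d-\frac1K\sum_{\{i,j\}\in\mathcal M}c(X_i,X_j).$$
Let $\theta_0=\sqrt\gamma/t$, which is less than one. For $\theta\in(\theta_0,1]$ put
$$q(\theta)=\frac{1-\theta}{1-\theta_0}.$$

**Proposition 4.** *Assume the model of §3.1 and (3). Fix $h>0$ and $\theta\in(\theta_0,1]$, and let $\tau=h\sqrt{2/K}$.*

*(a) Suppose an algorithm pairs all treated units and satisfies $G(\mathcal M)/G(\mathcal M_{opt})\ge\theta-o_P(1)$. Then every match-valid test after that algorithm has power at most*
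$$\Phi\big(h\sqrt{q(\theta)}-z_\alpha\big)+o(1).$$

*(b) If $w\equiv1$, some such algorithm and some match-valid test attain this limit.*

The construction in (b) divides the sample in two. One part is paired by inner products without reference to treatment, as in a paired experiment. The other is matched optimally.

**4.3 Fewer covariates and smaller pools.** For normal covariates, the loss begins well before (3) applies. Let $I$ count the optimal pairs in which the treated unit is at least as close to the origin as its control.

**Proposition 5.** *In the model of §3.1, suppose $\xi$ is normal, $1\le K\le n$, and $d\,n^{-2/d}\to\infty$ as $n\to\infty$. Then*
$$\mathbb E I/K\le BK/n+o(1).$$
*For fixed $h>0$ and $\tau=h\sqrt{2/K}$, every match-valid test after optimal matching has power at most $\alpha+h\sqrt{2BK/(\pi n)}+o(1)$.*

The dimension condition holds whenever $d\ge(2+\zeta)\log n/\log\log n$ for a fixed $\zeta>0$. If also $K=o(n)$, the rule "the member farther from the center was treated" is correct in all but a vanishing fraction of pairs.

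## 5 Practical considerations

**5.1 Greedy matching and estimated covariances.** Under (3), Proposition 4(a) applies with $\theta=1$ to two common variants, so both have efficiency zero.

In greedy matching, treated units are taken in index order and each receives its nearest unused control. The unused set is independent of the current unit's covariates, so Lemma 4 below gives $\theta=1$.

Now suppose $d\le\sqrt n$ and optimal matching uses the controls' sample covariance. That matrix is within $O_P(\sqrt{d/n})$ of the identity in operator norm (Vershynin 2018, Theorem 4.6.1). All distances then change by $O_P(d\sqrt{d/n})=o_P(\sqrt{d\log n})$. The optimal gain is of order $\sqrt{d\log n}$ (§A.5), so again $\theta=1$.

**5.2 Ignoring $Z$-dependence.** Returning to uniform permutations is unsafe in these settings. In Proposition 5, let $K\to\infty$ and $K=o(n)$, and take $Y_i=\|X_i\|^2$, so that the sharp null holds. The treated outcome is the larger one in $K-o_P(K)$ pairs. The paired sign test therefore rejects with probability tending to one, even under complete randomization.

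## 6 Discussion

Under the conditions studied here, an investigator cannot have near-optimal Mahalanobis distances, validity conditional on the match, and positive efficiency together. The limitation comes from what the match reveals about treatment, so faster sampling cannot overcome it. Proposition 4(b) shows, for complete randomization, that changing the design can, and it gives the exact cost in distance.

Our results are asymptotic, and the $o(1)$ terms in the exponents may matter at practical sample sizes. We do not treat the boundary $e(\kappa)=0$, general dependence among covariates, or designs that discard treated units. It would be useful to know whether matching with multiple controls or with balance constraints obeys a similar tradeoff.

## A Proofs of main results

### A.1 Supporting lemmas

Write $\mathrm{Opt}(\mathcal T,\mathcal C)$ for the least total distance when treated units $\mathcal T$ are matched into controls $\mathcal C$.

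**Lemma 1.** *(a) Deleting a pair of the optimal match leaves the optimal match of the remaining units, with the same unmatched controls.*

*(b) Let $\mathcal U'$ be the unmatched set in the optimal match formed without treated unit $i$, and put $v_j=\mathrm{Opt}(\mathcal T\setminus i,\mathcal C\setminus j)-\mathrm{Opt}(\mathcal T\setminus i,\mathcal C)$. Then $v_j\ge0$, with equality on $\mathcal U'$, and*
$$\mathrm{Opt}(\mathcal T,\mathcal C)-\mathrm{Opt}(\mathcal T\setminus i,\mathcal C)=\min_{j\in\mathcal C}\{c(X_i,X_j)+v_j\}.$$
*The partner of $i$ attains the minimum. In particular, it is at least as close to $i$ as every member of $\mathcal U'$.*

*Proof.* For (a), an improvement in the primary or secondary cost of the remaining pairs would improve the whole match. For (b), deleting a control cannot lower the optimum, and deleting an unused one cannot raise it. The identity follows by optimizing over the partner of $i$. ∎

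The remaining lemmas assume (3). Put $L=\log n$ and $\Lambda=\sqrt{2(m_4+3)dL}$, and define
$$b(x)=\frac{d-\|x\|^2}{\sqrt{2(m_4-1)dL}},\qquad g(x,y)=\frac{\langle x,y\rangle}{\sqrt{2dL}},\qquad \ell(b,g)=\sqrt{1-\gamma}\,b+\sqrt\gamma\,g.$$
The *score* of $y$ as a partner for $x$ is $s(x,y)=\ell(b(y),g(x,y))$. Expanding the square gives
$$c(x,y)=\|x\|^2+d-\Lambda s(x,y).\tag{4}$$

The constants of §4.1 satisfy
$$t=\max\{\ell(b,g):b^2+g^2\le1,\ b\le\sqrt{1-\kappa}\},\tag{5}$$
$$e(\kappa)=1+\kappa-\min\{2b^2+g^2:\ell(b,g)\ge t,\ b\le\sqrt{1-\kappa}\}.\tag{6}$$
Indeed, the maximizer in (5) is $(\sqrt{1-\gamma},\sqrt\gamma)$ if $\kappa\le\gamma$, and $(\sqrt{1-\kappa},\sqrt\kappa)$ otherwise. Without the constraint on $b$, the minimizer in (6) is $(\sqrt{1-\gamma},2\sqrt\gamma)\,t/(1+\gamma)$, with value $2t^2/(1+\gamma)$. It meets the constraint exactly when $\kappa\le4\gamma/(1+3\gamma)$. Otherwise the minimizer is $(\sqrt{1-\kappa},\sqrt\kappa)$.

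We also have $e(\kappa)\ge2\kappa-1$. For $\kappa\ge\gamma$ this holds because the last point is feasible in (6), and for $\kappa<\gamma$ it is immediate from the formula.

**Lemma 2.** *Take a fixed number of independent vectors $x_i$, each with law $\mu$ or $w\mu$. Let $\Xi$ list all the $b(x_i)$ and all the $g(x_i,x_j)$ with $i<j$. For fixed nonempty closed $E$ and open $O$,*
$$\mathbb P(\Xi\in E)\le n^{-\inf_{v\in E}\|v\|^2+o(1)},\qquad \mathbb P(\Xi\in O)\ge n^{-\inf_{v\in O}\|v\|^2-o(1)}.$$

*Proof.* Under $\mu$, the vector $\sqrt{2dL}\,\Xi$ is a sum of $d$ independent copies of a vector with entries $(1-\xi_i^2)/\sqrt{m_4-1}$ and $\xi_i\xi_j$. That vector is centered, has identity covariance, and has a finite moment generating function near zero. Since $1\ll L\ll d$, the claim is the moderate deviation principle (Dembo and Zeitouni 1998, Theorem 3.7.1). Using $w\mu$ changes probabilities by bounded factors. ∎

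An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. Let $\delta=(L/d)^{1/4}$. Call a family of points in the support of $\mu$ *regular* if $|\|y\|^2-d|\le\delta d$ for each member and $|\langle y,y'\rangle|\le\delta d$ for distinct members. By Bernstein's inequality, the sample fails to be regular with probability at most $O(N^2)\exp(-c_1\sqrt{dL})$ for a constant $c_1>0$. It is therefore regular w.o.p.

The next lemma must hold with a failure probability smaller than every power of $n$. We obtain this by combining a second moment bound with concentration, a device familiar from Talagrand's work. We use the following inequality. There is $c_0>0$, depending only on the law of $\xi$, such that for measurable $A$ and closed convex $E$,
$$\mu(A)\mu(E)\le\exp\{-c_0\operatorname{dist}(A,E)^2\},\tag{7}$$
where the distance is Euclidean. See Talagrand (1995, Theorem 4.1.1) for bounded $\xi$ and Maurey (1991) for normal $\xi$.

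**Lemma 3.** *Fix $u>0$ and $\beta>u^2$, and let $x\sim\mu$. Uniformly over deterministic regular families $\mathcal H$ with $|\mathcal H|\ge n^\beta$, we have $\max_{y\in\mathcal H}g(x,y)>u$ w.o.p.*

*Proof.* Fix $u'\in(u,\sqrt\beta)$. Consider vectors $v$ with $\|v\|^2/d\to a>0$, having uniformly bounded entries if $\xi$ is bounded. Expanding the cumulant generating function of $\xi$ gives, for each real $\lambda$,
$$L^{-1}\log\mathbb E\exp\{\lambda Lg(x,v)\}\to a\lambda^2/4.$$
By the Gärtner–Ellis theorem, $\mathbb P\{g(x,v)\ge r\}=n^{-r^2/a+o(1)}$ for $r>0$. Apply this with $v=y$ and with $v=y+y'$. Since it holds along every sequence of choices, we have, uniformly over distinct members,
$$\mathbb P\{g(x,y)\ge u'\}=n^{-u'^2+o(1)},\qquad \mathbb P\{g(x,y)\ge u',\,g(x,y')\ge u'\}\le n^{-2u'^2+o(1)}.$$

Let $W$ count the members with $g(x,y)\ge u'$. Then $\mathbb EW\to\infty$ and $\mathbb EW^2\le n^{o(1)}(\mathbb EW)^2$. For any fixed integer $J$, the Paley–Zygmund inequality shows that $A=\{x:W\ge J\}$ has measure at least $n^{-o(1)}$.

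The set $E=\{x:\max_{y\in\mathcal H}g(x,y)\le u\}$ is closed and convex. Take $x\in A$ and $x'\in E$, and let $\bar y$ average $J$ members counted by $W$ at $x$. Regularity gives $\|\bar y\|^2\le2d/J$ for large $n$, while
$$\langle x-x',\bar y\rangle\ge(u'-u)\sqrt{2dL}.$$
Hence $\|x-x'\|^2\ge(u'-u)^2JL$. By (7), $\mu(E)\le n^{-c_0(u'-u)^2J+o(1)}$, and $J$ is arbitrary. ∎

The last two lemmas show that $t$ is the typical score of an optimal pair. They also hold with $n-1$ controls.

**Lemma 4.** *Fix $\varepsilon>0$. Let $\mathcal U'$ be obtained by deleting at most $K$ controls in any manner. Let $x$ have law $\mu$ or $w\mu$, independently of the controls and $\mathcal U'$ jointly. Then w.o.p.*
$$\max_{j\in\mathcal U'}s(x,X_j)>t-\varepsilon.$$
*Consequently, w.o.p. every treated unit's optimal partner has score greater than $t-\varepsilon$.*

*Proof.* By (5), choose $0<b_0<\sqrt{1-\kappa}$ and $u>0$ with $b_0^2+u^2<1$ and $\ell(b_0,u)>t-\varepsilon$. Choose $\beta$ with $\max(\kappa,u^2)<\beta<1-b_0^2$. The number of controls with $b\ge b_0$ is binomial with mean $n^{1-b_0^2+o(1)}$. By the Chernoff bound it exceeds $K+n^\beta$ w.o.p. Thus w.o.p. $\mathcal U'$ contains a regular family of at least $n^\beta$ such controls, and Lemma 3 applies conditionally on this family. The last claim follows from Lemma 1(b), (4) and a union bound. ∎

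**Lemma 5.** *For each $\varepsilon>0$ there is a random variable $W_\varepsilon$, with $\mathbb EW_\varepsilon=o(K)$, such that in every pair match at most $W_\varepsilon$ treated units have partners of score at least $t+\varepsilon$.*

*Proof.* By Lemma 2, the expected number of controls with $b\ge\sqrt{1-\kappa}+\varepsilon/2$ is at most $n^{\kappa-\varepsilon^2/4+o(1)}=o(K)$. Each can be used only once.

Now suppose $b\le\sqrt{1-\kappa}+\varepsilon/2$ and $\ell(b,g)\ge t+\varepsilon$. Put $b'=\min(b,\sqrt{1-\kappa})$, so that $|b'|\le|b|$ and $\ell(b',g)\ge t+\varepsilon/2$. Dividing $(b',g)$ by the larger of its norm and one gives a feasible point in (5). Since $t\le1$, it follows that $b^2+g^2\ge(1+\varepsilon/2)^2$. By Lemma 2, the expected number of treated–control couples, matched or not, with such values is at most $Kn^{1-(1+\varepsilon/2)^2+o(1)}=o(K)$. Let $W_\varepsilon$ be the sum of the two counts. ∎

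### A.2 Proof of Proposition 1

Write $\mathbf m=(m(X_i))_i$, and define
$$a=\mathbb E\{\psi(\mathbf Z,\mathbf m+\tau\bar{\mathbf z}+\mathbf V,\mathbf X,\mathcal M)\mid\mathbf X,\mathbf Z,\mathcal M\}.$$
Given $(\mathbf X,\mathcal M)$, the outcome vector in this expression is independent of $\mathbf Z$. Match-validity therefore gives $\mathbb Ea\le\alpha$.

Given $(\mathbf X,\mathbf Z,\mathcal M)$, model (2) shifts the mean of this normal vector by $\tau(\mathbf Z-\bar{\mathbf z})$. By the Neyman–Pearson lemma, the conditional power is at most
$$\Phi\{\Phi^{-1}(a)+\tau\|\mathbf Z-\bar{\mathbf z}\|\}.$$
The map $a\mapsto\Phi\{\Phi^{-1}(a)+\tau D\}$ is increasing and concave, so Jensen's inequality gives the first bound. The second follows from $\Phi'\le1/\sqrt{2\pi}$. ∎

### A.3 Proof of Proposition 2

Let $H$ count the pairs on which $\mathbf Z$ and $\mathbf Z'$ differ. Condition on $(\mathbf X,\mathcal M_{opt},\mathbf Z')$, and take $0\le k<r_n$.

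An assignment in $\mathcal S$ with $H\le k$ and $R\ge r_n$ has at least $r_n-k$ reversible pairs on which it agrees with $\mathbf Z'$. Reversing one produces an element of $\mathcal S$ whose probability, by (1), is at least $B^{-2}$ times as large. Each element is produced from at most $k+1$ such assignments. Hence
$$\mathbb P(H\le k,\ R\ge r_n)\le\frac{B^2(k+1)}{r_n-k}.$$
Choose $k=o(r_n)$ with $\tau^2k\to\infty$. Then $\mathbb P(H\le k)\to0$.

Given $(\mathbf X,\mathbf Z,\mathbf Z')$, the difference $T(\mathbf Z)-T(\mathbf Z')$ is normal with mean $\tau H$ and variance $2H$. The expected p-value is thus at most $\mathbb P(H\le k)+\Phi(-\tau\sqrt{k/2})$, which tends to zero. ∎

### A.4 Proof of Proposition 3

We condition on $\mathbf Z$. Let $x$ and $y$ be the covariates of a specified treated unit and a specified control. We use the same letters for the units themselves.

**Upper bound on $F$.** Let $\mathcal U'$ be the unmatched set in the optimal match formed without $x$ and $y$. The reduced sample is independent of $(x,y)$. If $x$ and $y$ are paired, Lemma 1(a) shows that $\mathcal U'$ is the actual unmatched set. If the pair is also unpinned, (4) gives
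$$s(x,y)\ge\max_{j\in\mathcal U'}s(x,X_j),\qquad s(y,x)\ge\max_{j\in\mathcal U'}s(y,X_j).$$
By Lemma 4, both maxima exceed $t-\varepsilon$ w.o.p.

The expected number of treated units with $b>\sqrt{1-\kappa}$ is at most $n^{2\kappa-1+o(1)}\le n^{e+o(1)}$. Counting their pairs separately, we obtain
$$\mathbb EF\le n^{e+o(1)}+Kn\,\mathbb P\big\{b(x)\le\sqrt{1-\kappa},\ s(x,y)\ge t-\varepsilon,\ s(y,x)\ge t-\varepsilon\big\}.$$
On the last event put $b_*=\max[0,\min\{b(x),b(y)\}]$. Then
$$b_*\le\sqrt{1-\kappa},\qquad \ell(b_*,g(x,y))\ge t-\varepsilon,\qquad b(x)^2+b(y)^2\ge2b_*^2.$$
Apply Lemma 2, let $\varepsilon\downarrow0$, and use (6). This gives
$$\mathbb EF\le n^{e+o(1)}.\tag{8}$$

**Lower bound on $R$.** Suppose $e>0$, and fix $\eta\in(0,e)$. By perturbing the minimizer in (6), choose $0<b_0<b_1<\sqrt{1-\kappa}$ and $g_0>0$ such that
$$\ell(b_0,g_0)>t,\qquad e_0:=1+\kappa-2b_0^2-g_0^2>e-\eta.$$
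By (5), $b_0^2+g_0^2>1$. Together with $e_0>0$, this gives $b_0^2<\kappa$. Also $t\ge\ell(\sqrt{1-\kappa},\sqrt\kappa)$ by (5). We may therefore choose $\varepsilon>0$ so small that
$$\ell(b_0,g_0)>t+2\varepsilon,\qquad u:=\frac{t-\varepsilon-\sqrt{1-\gamma}\,b_1}{\sqrt\gamma}>\sqrt\kappa.$$

Define the symmetric set
$$A=\{(x,y):b(x),b(y)\in[b_0,b_1],\ g(x,y)\ge g_0\},$$
and let $W$ count the treated–control couples in $A$. Lemma 2 gives $\mu^{\otimes2}(A)=n^{-2b_0^2-g_0^2+o(1)}$ and $\mathbb EW=n^{e_0+o(1)}$. Two couples sharing one unit both lie in $A$ with probability at most $n^{-3b_0^2-2g_0^2+o(1)}$. There are at most $2Kn^2$ such configurations, and disjoint couples are independent. Thus
$$\frac{\operatorname{Var}W}{(\mathbb EW)^2}\le\frac1{\mathbb EW}+n^{b_0^2-\kappa+o(1)}\to0.\tag{9}$$

We claim that, conditional on $(x,y)\in A$, the couple is a reversible pair with probability tending to one. By Lemma 1(a), it suffices that the two units be paired both before and after their treatments are exchanged.

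Let $\nu=\mu^{\otimes2}(\,\cdot\mid A)$. Under either assignment, the couple's covariates, with the treated unit listed first, have density at most $B^2$ with respect to $\nu$ and are independent of the other units. So it suffices to show that, when $(x,y)\sim\nu$, treated unit $x$ is paired to control $y$ with probability tending to one. We exclude the two alternatives.

*Control $y$ is paired to another treated unit.* The law of the sample now has density at most $B/\mu^{\otimes2}(A)=n^{O(1)}$ relative to its original law. The last conclusion of Lemma 4 therefore still holds w.o.p. On that event, pairing $y$ to another treated unit $i$ requires $g(X_i,y)\ge u$. By Lemma 2, applied to $(x,y,X_i)$, this has probability at most $n^{-u^2+o(1)}$ given $A$. Since $u^2>\kappa$, a union bound over $i$ tends to zero.

*Control $y$ is unmatched.* Remove $y$, and let $v_j$ be the prices in Lemma 1(b) for treated unit $x$. They do not depend on $(x,y)$. Define
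$$f(x')=\max_j\{s(x',X_j)-v_j/\Lambda\},$$
where $j$ ranges over the remaining controls. Adding $x$ to the sample without $x$ and $y$ raises the optimal cost by $\|x\|^2+d-\Lambda f(x)$. If $y$ is unmatched in the full sample, this increase is at most $c(x,y)$, and so
$$f(x)\ge s(x,y)>t+2\varepsilon.\tag{10}$$

First take $\tilde x\sim\mu$, independent of the other units. By Lemma 1(b), $f(\tilde x)$ is at most the score of the partner that $\tilde x$ would receive in place of $x$, with $y$ removed. Lemma 5, exchangeability of treated units, and $w\ge1/B$ then give
$$\mathbb P\{f(\tilde x)\ge t+\varepsilon\}\le B\,\mathbb EW_\varepsilon/K\to0.$$

Next we transfer this bound to $x$. The first marginal of $\nu$ has Kullback–Leibler divergence $\Delta\le-\log\mu^{\otimes2}(A)=O(L)$ from $\mu$. We use two transportation inequalities.

- For any product measure $\mu$, there is a coupling of $x$ and $\tilde x$ under which the expected number of differing coordinates is at most $\sqrt{d\Delta/2}$ (Marton 1996).
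- For standard normal $\mu$, there is a coupling with $\mathbb E\|x-\tilde x\|^2\le2\Delta$ (Talagrand 1996).

Use the first for bounded $\xi$ and the second for normal $\xi$. In both cases $\mathbb E\|x-\tilde x\|^2=o(d)$, and the coupling can be taken independent of the other units. The maximal inequality for sub-Gaussian variables, applied conditionally on $(x,\tilde x)$, gives
$$\mathbb E|f(x)-f(\tilde x)|\le\mathbb E\max_j|g(x-\tilde x,X_j)|=O\big(\mathbb E\|x-\tilde x\|/\sqrt d\big)\to0.$$
Hence (10) has probability tending to zero, and the claim is proved.

The expected number of couples in $A$ that are not reversible pairs is therefore $o(\mathbb EW)$. With (9) and Markov's inequality, this shows that
$$\mathbb P(R\ge n^{e-\eta})\to1.\tag{11}$$

**Consequences for power.** Set $\bar z_i=1/2$ for units in unpinned pairs, and $\bar z_i=Z_i$ for all others. This vector is a function of $(\mathbf X,\mathcal M_{opt})$, and $\|\mathbf Z-\bar{\mathbf z}\|^2=F/2$.

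If $e<0$, then (8) gives $\mathbb P(F=0)\to1$. Part (a) follows from Proposition 1 with $D=0$.

If $e>0$, then (8), (11) and $R\le F$ give the exponents of $R$ and $F$. Proposition 1 with $D=n^{(e+\zeta)/2}$ gives the upper bound on power. Proposition 2 with $r_n=n^{e-\min(\zeta,e/2)}$ gives the statement about $\psi^*$. ∎

### A.5 Proof of Proposition 4

Let $j(i)$ denote the partner of treated unit $i$. By (4),
$$\frac{G(\mathcal M)}{\Lambda}=\frac1K\sum_{i:Z_i=1}\Big\{\sqrt{1-\gamma}\,b(X_i)+s(X_i,X_{j(i)})\Big\}.$$
Since $\mathbb E|b(X_i)|\le B/\sqrt{2L}$, the first terms average to $o_P(1)$. By Lemma 2 and a union bound, with probability tending to one all values of $|b|$ in the sample, and all values of $|g|$ and $|s|$ between distinct units, are at most 2. Any $o_P(K)$ exceptional pairs are therefore negligible. Lemmas 4 and 5 now give $G(\mathcal M_{opt})/\Lambda\to t$ in probability.

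**Part (a).** Fix $\varepsilon>0$. Call a pair of $\mathcal M$ *outer* if both members have $b\le\varepsilon$, and let $Q$ be the fraction of outer pairs.

By Lemma 2, only $o_P(K)$ treated units have $g>1+\varepsilon$ with any control. Apart from $o_P(K)$ exceptions, outer pairs therefore have score at most $\sqrt\gamma+2\varepsilon$, and the others have score at most $t+\varepsilon$ by Lemma 5. It follows that
$$\theta t\le Q\sqrt\gamma+(1-Q)t+2\varepsilon+o_P(1),$$
and hence
$$Q\le q(\theta)+\frac{2\varepsilon}{t-\sqrt\gamma}+o_P(1).$$

Set $\bar z_i=0$ for unmatched units and $\bar z_i=1/2$ in outer pairs. In each other pair, assign 0 to a member with $b>\varepsilon$, taking the smaller index if both qualify, and assign 1 to its partner. This guess can be wrong only if the treated member has $b>\varepsilon$, which happens in $o_P(K)$ pairs. Thus
$$\|\mathbf Z-\bar{\mathbf z}\|^2\le QK/2+o_P(K).$$
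Apply Proposition 1 with $D^2=\{q(\theta)+3\varepsilon/(t-\sqrt\gamma)\}K/2$, and let $\varepsilon\downarrow0$.

**Part (b).** If $\theta=1$, use $\mathcal M_{opt}$ and the constant test $\psi=\alpha$. Otherwise let $q=q(\theta)\in(0,1)$ and $N_1=\lfloor qN/2\rfloor$. Call units $1,\dots,2N_1$ the first pool and the others the second pool. Construct the match as follows.

1. For $i=1,\dots,N_1$ in turn, couple $i$ with the unused unit $j\in\{N_1+1,\dots,2N_1\}$ maximizing $\langle X_i,X_j\rangle$, breaking ties by index.
2. Declare each couple containing exactly one treated unit a matched pair.
3. Match the treated units of the second pool optimally within that pool.
4. Give any remaining treated units unused controls from the second pool, in index order.

The last two steps are feasible for large $n$, because the second pool then has at least $2K$ units.

Since $w\equiv1$, treatment is independent of the covariates and of step 1. Steps 2, 3 and 4 thus form $qK+o_P(K)$, $(1-q)K+o_P(K)$ and $o_P(K)$ pairs, respectively.

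For $i\le N_1-n/L$, at least $n/L$ candidates remain in step 1, and they are independent of $X_i$. By Lemma 3, for any fixed $\varepsilon\in(0,1)$, w.o.p. all these couples have $g>1-\varepsilon$. Each couple is selected in step 2 with probability $O(K/N)$, independently of $\mathbf X$. So only $o_P(K)$ later couples are selected, and the sum of $|b|$ over selected units is $o_P(K)$. The pairs from step 2 therefore have average score at least $\sqrt\gamma-o_P(1)$.

Lemma 4, applied within the second pool, shows that the pairs from step 3 have average score at least $t-o_P(1)$. Altogether,
$$G(\mathcal M)/\Lambda\ge q\sqrt\gamma+(1-q)t-o_P(1)=\theta t-o_P(1).$$

The pairs from step 2 can be identified from $\mathcal M$, and reversing any of them leaves $\mathcal M$ unchanged. Given $(\mathbf X,\mathcal M)$, their assignments are thus independent fair coins. The sign-flip test for the sum of their residual differences is match-valid.

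Under (2), these differences are independent $N(\tau,2)$ variables. Their sum divided by $\sqrt{2qK}$ converges in law to $N(h\sqrt q,1)$. By the Lindeberg central limit theorem, its sign-flip distribution converges in probability to $N(0,1)$. The limiting power is $\Phi(h\sqrt q-z_\alpha)$. ∎

### A.6 Proof of Proposition 5

Let $\rho=d\,n^{-2/d}$, so that $d\ge\rho\to\infty$. Let $\sigma(u)$ be the probability that a uniform direction has cosine at least $u$ with a fixed direction. This cosine has density proportional to $(1-u^2)^{(d-3)/2}$. For $0<u<1$ and $v\ge0$,
$$\sigma(u)\le(1-u^2)^{(d-1)/2},\qquad \sigma(u+v)\le\sigma(u)\exp\Big\{-\frac{(d-3)uv}{1-u^2}\Big\}.\tag{12}$$
The first is the standard spherical cap bound. The second follows by bounding the logarithmic derivative of the density on $[u,1)$.

Let $\chi$ be the density of $\|x\|$ under $\mu$. By Stirling's formula, $\chi$ is bounded uniformly in $d$, and $\chi(\sqrt d+v)\to\pi^{-1/2}\exp(-v^2)$ locally uniformly in $v$.

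**Choice of a neighborhood.** For $u\in(0,1)$, put
$$a=u\sqrt d,\qquad \omega=\min\{a^{-1/2},(1-u)\sqrt d\}.$$
By continuity we can choose $u$ so that $n\sigma(u)=\sqrt{a/\omega}$.

We have $a\to\infty$. Along a subsequence with $a$ bounded, the left side of this equation would diverge while the right side stayed bounded. We also have $d(1-u)\to\infty$. Along a subsequence with $d(1-u)\le C$, (12) would give
$$n\sigma(u)\le(2C/\rho)^{d/2}\sqrt{d/(2C)}\to0,$$
while the right side would diverge. Thus $\omega\to0$ and $a\omega=\min\{\sqrt a,\,du(1-u)\}\to\infty$. Consequently,
$$n\omega\sigma(u)\to\infty,\qquad n\sigma(u)/a\to0.\tag{13}$$

Let $x$ be a specified treated unit and $r=\|x\|$. Define
$$\mathcal N(x)=\{y:r-\omega\le\|y\|\le r,\ \cos(x,y)\ge u\}.$$
Fix $C$, and restrict attention to $|r-\sqrt d|\le C$. All estimates below are uniform in this range. If $y\in\mathcal N(x)$ has norm $r-v$, then $v\le\omega\le2r(1-u)$ for large $n$, and
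$$c(x,y)\le v^2+2r(r-v)(1-u)\le2r^2(1-u).\tag{14}$$

**Controls farther from the origin are unlikely to be this close.** Suppose $\|y\|=r+v$ with $v\ge0$, and $c(x,y)\le2r^2(1-u)$. Then $v\le2r$ and $(r+v)\{1-\cos(x,y)\}\le r(1-u)$. Hence
$$\cos(x,y)\ge u+\frac{(1-u)v}{3r}.$$
Given $\|y\|$, (12) bounds the probability of this by $\sigma(u)\exp(-av/7)$ for large $n$. Integrating over $v$, the expected number of such controls is $O\{n\sigma(u)/a\}$, which tends to zero by (13).

**The neighborhood usually contains an available control.** Form the optimal match without $x$. Let $\mathcal J$ be its set of $K-1$ matched controls and $\mathcal U'$ its unmatched set. This reduced sample is independent of $x$.

Given $x$, the number of controls in $\mathcal N(x)$ is binomial with mean $\{1+o(1)\}n\chi(r)\omega\sigma(u)$, which diverges by (13). Fix $\varepsilon\in(0,1)$. Except on an event of probability $o(1)$, if $\mathcal N(x)$ contains no member of $\mathcal U'$, then
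$$\sum_{j\in\mathcal J}\frac{\mathbf 1\{X_j\in\mathcal N(x)\}}{n\chi(\|x\|)\omega\sigma(u)}\ge1-\varepsilon.\tag{15}$$
For each fixed $y\ne0$, integration in polar coordinates gives
$$\int\frac{\mathbf 1\{y\in\mathcal N(x)\}}{\chi(\|x\|)}\,d\mu(x)=\omega\sigma(u).$$
Since $w\le B$, Markov's inequality bounds the probability of (15) by $BK/\{(1-\varepsilon)n\}$.

**Conclusion.** If $\mathcal N(x)$ contains a member of $\mathcal U'$, then Lemma 1(b) and (14) put the partner of $x$ within distance $2r^2(1-u)$. Except with probability $o(1)$, that partner has smaller norm than $x$. By exchangeability,
$$\frac{\mathbb EI}{K}\le\mathbb P(|r-\sqrt d|>C)+\frac{BK}{(1-\varepsilon)n}+o(1).$$
The variables $r-\sqrt d$ are tight, so letting $C\to\infty$ and $\varepsilon\downarrow0$ proves the first claim.

Finally, let $\bar{\mathbf z}$ assign treatment to the member of larger norm in each pair. Then $\|\mathbf Z-\bar{\mathbf z}\|^2=2I$ almost surely. The second bound in Proposition 1 and Jensen's inequality bound the power by $\alpha+\tau\sqrt{\mathbb EI/\pi}$, which gives the second claim. ∎
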